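# Vocabulary In-Context Learning in Transformers: The Optimal Context Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Xu and Cai showed that a suitable positional encoding lets a frozen single-layer Transformer approximate any continuous function, using only a context drawn from a finite vocabulary. We determine how long this context must be. For $s$-Hölder functions of $d\ge2$ variables and uniform error $\varepsilon$, the optimal length has order
$$\varepsilon^{-d/s}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
This exceeds the metric entropy of the class by an unbounded factor. The lower bound holds for every element-wise activation, finite vocabulary and positional encoding, under a mild growth condition. It is attained with two tokens, the cosine activation, and one positional encoding that serves all $s$. ReLU attains it in $L^2$ for $s<2d$.

## 1 Introduction

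In in-context learning, the weights of a Transformer stay fixed and the context selects the function that it computes. Ma, Xu and Cai [1] studied the case in which context tokens come from a finite set, which they call vocabulary in-context learning (VICL). They proved that one attention layer without positional encoding lacks the universal approximation property (UAP). For element-wise activations, they recovered the UAP with a dense positional encoding and the labels $0,\pm1,\sqrt2$.

Their construction gives no bound on the context length. Counting gives a lower bound: an $\varepsilon$-net of the $s$-Hölder ball has $\exp(\Omega(\varepsilon^{-d/s}))$ elements [2], so $\Omega(\varepsilon^{-d/s})$ tokens are needed. One might expect a well-designed encoding to reach this bound. We show that for $d\ge2$ it cannot, and we find the exact order of the loss. Throughout,
$$\Psi_s(\varepsilon):=\varepsilon^{-d/s}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

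### 1.1 Contributions

1. Single-layer VICL with an element-wise activation needs $\Omega(\Psi_s(\varepsilon))$ tokens, even for $L^2$ error (Theorem 3). This follows from a lower bound for subset sums of arbitrary ridge functions (Proposition 4).
2. With the cosine activation and two tokens, one positional encoding gives uniform error $\varepsilon$ at length $O(\Psi_s(\varepsilon))$ for every $s>0$ (Theorem 7).
3. ReLU achieves the same order in $L^2$ for every $s<2d$ (Theorem 8).

### 1.2 Related Works

**Approximation by prompting.** The closest work is [1], whose model we use. Petrov, Torr and Bibi [3], Nakada et al. [4], and Hsu and Lai [5] give quantitative results for prompts whose real-valued vectors are chosen for the target. In VICL, each token carries only a bounded number of bits.

**Quantized approximation.** Güntürk and Li [6] approximate smooth functions, away from the boundary, by signed sums of $O(\varepsilon^{-2d/s})$ Bernstein polynomials. Mao and Xu [7] compare classical schemes and neural networks by bit count. Rounding each coefficient of a classical scheme leaves a logarithmic gap to their lower bounds, which come from metric entropy. Networks that decode a long integer parameter can attain the entropy bound [8]. Proposition 4 shows that most of the logarithmic gap is unavoidable when each bit switches one ridge function on or off.

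**Subset sums.** Moulton [9] and Develin [10] studied how few numbers suffice to represent a geometric progression by subset sums. Lemma 5 is a vector version of the standard counting argument for such questions. Lemma 9 adapts the triangular structure, indexed by subsets, that underlies coin-weighing matrices and ill-conditioned sign matrices [11, 12, 13].

**Harmonic analysis.** We control rounding errors by the method of Salem and Zygmund [14]. The ReLU proof uses the perturbation method of Duffin and Eachus [15]. It also follows Petrushev's strategy of approximating univariate profiles in few directions [16].

### 1.3 Outline

Section 2 fixes the model. Section 3 presents the lower bound, and Section 4 the matching constructions. Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Background Materials

### 2.1 Notations

**Targets.** Let $d\ge2$ and $\mathcal K=[0,1]^d$. Write $s=s_0+s_1$ with $s_0\in\mathbb N_0$ and $0<s_1\le1$. The ball $\mathcal H^s$ consists of the functions $f:\mathcal K\to\mathbb R$ whose derivatives of order at most $s_0$ are bounded by 1, and whose derivatives of order $s_0$ are $s_1$-Hölder with constant 1.

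**Transformers.** Fix a finite vocabulary $\mathcal V\subset\mathbb R^{d+1}\times\mathbb R$ and matrices $Q,K,V\in\mathbb R^{(d+2)\times(d+2)}$. Fix also a locally bounded Borel activation $\sigma$ and a positional encoding $\mathcal P^{(j)}=(\mathcal P_x^{(j)},\mathcal P_y^{(j)})$.

For a query $x\in\mathcal K$ and a context $v_1,\dots,v_n\in\mathcal V$, put
$$\tilde x=(x,1),\qquad z_j=v_j+\mathcal P^{(j)},\qquad z=(\tilde x,0)+\mathcal P^{(n+1)}.$$
The Transformer of [1] outputs the last coordinate
$$\mathrm T(x)=\Big(z+\sum_{j=1}^n Vz_j\,\sigma\big(\langle Qz_j,Kz\rangle\big)\Big)_{d+2}.\tag{1}$$

**Context length.** For $p\in\{2,\infty\}$, let $n_p(\varepsilon,s)$ be the least $n$ such that every $f\in\mathcal H^s$ has a context of length at most $n$ with $\|\mathrm T-f\|_{L^p(\mathcal K)}\le\varepsilon$. It is infinite if no such $n$ exists. Clearly $n_2\le n_\infty$.

A *ridge function* has the form $\phi(\theta\cdot x)$ with $\phi$ Borel. Constants in $O(\cdot)$ and $\lesssim$ never depend on the target or on the accuracy.

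### 2.2 Assumptions

The constructions work for all weights of the form assumed in [1].

**Assumption 1.** $Q=\operatorname{diag}(B,0)$ and $K=\operatorname{diag}(C,0)$, where $B,C\in\mathbb R^{(d+1)\times(d+1)}$ are invertible. The last row of $V$ is $(0,\dots,0,U)$ with $U\ne0$.

The lower bound uses only the following condition.

**Assumption 2.** There are $A>0$ and $0<\kappa<1/d$ such that, in every context of length $n$, each token's contribution to $\mathrm T$ is bounded on $\mathcal K$ by $A\exp(n^\kappa)$.

Assumption 2 holds in each of these cases:

- $\mathcal P$ is bounded.
- $\sigma$ and $\mathcal P$ grow at most polynomially.
- $\sigma$ is bounded, Assumption 1 holds and $\mathcal P_y=0$, with $\mathcal P_x$ arbitrary.

### 2.3 Classical Tools

The degree of a trigonometric polynomial means its largest degree in any variable. Besides the Bernstein inequality for derivatives and the Hoeffding and Chernoff bounds, we use three standard facts [17, 18].

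- **(F1) Extension and Jackson's theorem.** Each $f\in\mathcal H^s$ is the restriction of a sum $\sum_{j\ge0}f_j$ of real $2\pi$-periodic trigonometric polynomials with $\deg f_j\le2^j$ and $\|f_j\|_\infty\lesssim2^{-js}$.
- **(F2) De la Vallée Poussin kernels.** On $\mathbb R^d/\mathbb Z^d$ there is a real kernel of degree at most $4N$ and $L^1$ norm at most $3^d$ that reproduces, by convolution, all polynomials of degree at most $2N$.
- **(F3) Gevrey cutoffs.** For $0<\alpha<1$ and $\delta>0$ there is $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$, $\|1-\psi\|_{L^4(\mathcal K)}\le\delta$ and $|\hat\psi(\omega)|\lesssim e^{-2|\omega|^\alpha}$.

## 3 The Lower Bound on the Context Length

**Theorem 3.** *Let $d\ge2$ and $s>0$. Under Assumption 2 there is $c=c(d,s,\kappa)>0$ such that, for all sufficiently small $\varepsilon$,*
$$n_\infty(\varepsilon,s)\ \ge\ n_2(\varepsilon,s)\ \ge\ \frac{c}{|\mathcal V|}\,\Psi_s(\varepsilon).$$

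Once the length is fixed, each pair consisting of a position and a token determines one ridge function in (1). These functions may change with the length, because the query receives the encoding $\mathcal P^{(n+1)}$. We therefore allow many unrelated families of subset sums.

**Proposition 4.** *Let $d\ge2$, $s>0$, $A>0$ and $0<\kappa<1/d$. There is $c=c(d,s,\kappa)>0$ such that the following holds for all sufficiently small $\varepsilon$. Consider at most $M$ families of the form*
$$\Big\{h+\sum_{j=1}^M y_jg_j:\ y\in\{0,1\}^M\Big\},$$
*where $h\in L^2(\mathcal K)$ and the $g_j$ are ridge functions bounded on $\mathcal K$ by $A\exp(M^\kappa)$. If every $f\in\mathcal H^s$ is within $L^2$ distance $\varepsilon$ of their union, then $M\ge c\,\Psi_s(\varepsilon)$.*

The proof rests on the cost of approximating at many amplitudes with the same summands. Say that a finite set $\mathcal C\subset\mathbb R^q$ *resolves* the scale $\rho>0$ if
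$$\operatorname{dist}(\rho\xi,\mathcal C)\le\rho/4\quad\text{for at least half of all }\xi\in\{\pm q^{-1/2}\}^q.$$

**Lemma 5.** *Let $q\ge30$, and let $\mathcal C$ be a translate of the set of subset sums of $m$ vectors in $\mathbb R^q$. If $\mathcal C$ resolves $\ell$ distinct integer powers of 8, then $q\ell\le10\,m\log(\ell+1)$.*

Here is how the lemma is used. Put $N\asymp\varepsilon^{-1/s}$ and divide the frequencies of size about $N$ into separated angular sectors. The spectrum of a ridge function lies near a line, so each summand serves at most one sector.

A target may put large amplitudes in a few sectors, or small amplitudes in many. The summands are fixed before the target is known, so a typical sector must resolve about $L\asymp\log N$ scales. By Lemma 5, this costs about $L/\log L$ summands for each of about $N^d$ frequencies. Appendix B constructs one random target that mixes all these scales and defeats every family at once.

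**Remark 6.** Proposition 4 also applies to relative and rotary encodings with element-wise activations, since each token still contributes a ridge function. With $H$ heads it gives Theorem 3 with $H|\mathcal V|$ in place of $|\mathcal V|$.

## 4 Positional Encodings with Optimal Context Length

In this section Assumption 1 holds, and the vocabulary is $\mathcal V=\{0\}\times\{-1,1\}$. Call $\mathcal P$ *admissible* if $\mathcal P_y=0$, the range of $\mathcal P_x$ is dense in $\mathbb R^{d+1}$, and $\mathcal P_x$ grows at most polynomially. Such an encoding meets the conditions on $\mathcal P$ in the UAP theorem of [1]. For cosine and ReLU it also gives Assumption 2.

**Theorem 7.** *Let $\sigma=\cos$. There is an admissible positional encoding such that, for every $s>0$,*
$$n_\infty(\varepsilon,s)=\Theta\big(\Psi_s(\varepsilon)\big)\qquad(\varepsilon\to0).$$

**Theorem 8.** *Let $\sigma=\operatorname{ReLU}$. There is an admissible positional encoding such that, for every $0<s<2d$,*
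$$n_2(\varepsilon,s)=\Theta\big(\Psi_s(\varepsilon)\big)\qquad(\varepsilon\to0).$$

In [1], each real coefficient is assembled from copies of $\sqrt2$ and $\pm1$ by Kronecker's theorem. Binary expansion would use order $\log(1/\varepsilon)$ positions per coefficient, which is still too many. At the highest frequencies we need only modest *relative* accuracy, but over a wide range of amplitudes. The next lemma covers a range of $\exp(\Theta(t\log t))$ with $t$ summands.

**Lemma 9.** *Let $\beta\ge16$ be a power of 2, and put $t=\beta^4$ and $\tau=\beta^{-t/2}$. There are $a_1,\dots,a_t\in[-1,1]$ such that every $u\in[-1,1]$ has a vector $y\in\{0,\pm1\}^t$ with*
$$\Big|u-\sum_iy_ia_i\Big|\le\max\{3|u|/\beta,\ \tau\}.$$

We expand the target in dyadic frequency levels and store the amplitudes $a_i$ in the positional encoding. Lower levels receive more copies of these amplitudes, which is affordable because they have geometrically fewer coefficients. Unbiased random rounding then prevents the errors from accumulating. Appendix C gives the details.

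**Remark 10.** Three comparisons show where the hypotheses matter.

1. With real labels and the cosine activation, (F1) gives length $O(\varepsilon^{-d/s})$ by listing frequencies in order of size. The extra factor is thus caused by the finite vocabulary.
2. Theorem 3 fails for $d=1$. If $f\in\mathcal H^1$, consecutive values of $\lfloor Nf(i/N)\rfloor$ differ by $0$ or $\pm1$. So $f$ is uniformly within $O(1/N)$ of a $\{0,\pm1\}$-combination of $N$ constants $1/N$ and the $N$ ramps $\operatorname{ReLU}(x-\frac iN)-\operatorname{ReLU}(x-\frac{i+1}N)$. The construction in Lemma 12 then gives length $O(1/\varepsilon)$.
3. Theorem 8 fails for $s>2d$. On each line, a ReLU output has at most $n+1$ affine pieces. Its $L^2$ distance from a fixed nonzero multiple of $x_1^2$ is therefore $\Omega(n^{-2})$, which forces $n=\Omega(\varepsilon^{-1/2})$.

## 5 Conclusion

Among single-layer Transformers with element-wise activation that satisfy Assumption 2, the optimal context length for $\mathcal H^s$ is $\Theta(\Psi_s(\varepsilon))$. Two tokens suffice, and no larger fixed vocabulary improves the order.

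The result has three limitations. Softmax attention is not covered, because normalization destroys the ridge structure. We do not know whether Assumption 2 can be removed. Finally, the matching bound for ReLU is proved in $L^2$ only, while the uniform bound uses the cosine activation.

## Appendix A. Table of Notations

| Notation | Meaning |
|---|---|
| $\mathcal H^s$ | Hölder ball on $\mathcal K=[0,1]^d$ |
| $n_p(\varepsilon,s)$ | Context length needed for $L^p$ error $\varepsilon$ |
| $N,\ D,\ q,\ L$ | Frequency size, number of sectors, sector size, number of scales |
| $\beta,\ t,\ \tau$ | Base, number of summands and absolute error in Lemma 9 |
| $J,\ \Lambda$ | Top dyadic level and precision parameter |
| $\mathcal D_{\Lambda,J}$ | List of weight vectors stored in the positional encoding |

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 5

Fix a resolved scale $\rho$. At least $2^{q-1}$ vectors $\xi$ satisfy $\operatorname{dist}(\rho\xi,\mathcal C)\le\rho/4$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ has at most $2^qe^{-q/8}$ points. Greedy selection therefore gives at least $\frac12e^{q/8}\ge e^{q/10}$ of these vectors, any two differing in more than $q/4$ coordinates. Their Euclidean distances lie in $[1,2]$.

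Replace each selected $\rho\xi$ by a nearest point of $\mathcal C$. This gives a set $\mathcal C_\rho\subset\mathcal C$ of at least $e^{q/10}$ points, with mutual distances in $[\rho/2,5\rho/2]$.

Choose one point of $\mathcal C_\rho$ for each of the $\ell$ scales, and add these points. Different choices have different sums. Indeed, the largest scale $\rho$ at which they differ contributes a difference of at least $\rho/2$. All smaller scales together contribute at most $\frac52\rho\sum_{i\ge1}8^{-i}=\frac5{14}\rho$.

So there are at least $e^{q\ell/10}$ sums. Each is a fixed vector plus a combination of the $m$ generators with coefficients in $\{0,\dots,\ell\}$. Hence $e^{q\ell/10}\le(\ell+1)^m$. ∎

### B.2 Proof of Proposition 4

**Step (1): Normalization.** Put $\delta=3^{-d-5}$. A *test polynomial* is a real 1-periodic trigonometric polynomial of degree at most $4N$ and uniform norm at most $3^d/\delta$. By Bernstein's inequality there is $a=a(d,s)>0$ such that $aN^{-s}$ times any test polynomial belongs to $\mathcal H^s$.

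Take $N=\lfloor(a\delta/\varepsilon)^{1/s}\rfloor$ and multiply all families by $N^s/a$. Every test polynomial is now within $L^2$ distance $\delta$ of their union.

Choose $\alpha,\gamma\in(0,1)$, depending only on $d$ and $\kappa$, with $\alpha(1-\gamma)>d\kappa$. Set
$$L=\Big\lfloor\frac{\gamma\log N}{4\log8}\Big\rfloor,\qquad D=8^{4L},\qquad \rho_l=8^{-L-l}\quad(1\le l\le L).$$
Then $D\asymp N^\gamma$ and $D^{-1}\le\rho_l^2\le D^{-1/2}$. Since $N^dL/\log(L+1)\asymp\Psi_s(\varepsilon)$, it suffices to derive a contradiction, for large $N$, from
$$M\le\frac{N^dL}{80\log(L+1)}.\tag{2}$$

**Step (2): Sectors.** For $1\le i\le D$, consider the $k\in\mathbb Z^d$ with
$$N\le k_1\le2N,\qquad\frac{2i-1}{2D}\le\frac{k_2}{k_1}\le\frac iD,\qquad1\le k_3,\dots,k_d\le N.$$
For large $N$ there are at least $q:=\lceil N^d/(4D)\rceil$ of them. Let $\Sigma_i$ consist of exactly $q$.

Every line through the origin comes closer than $W:=N/(16D)$ to at most one $\Sigma_i$. To see this, project onto the first two coordinates. The projected points have norm at least $N$ and polar angle in $[0,\pi/4]$. Angles from different sectors differ by at least $1/(4D)$. The projection of the line is a line or the origin. It is therefore at distance at least $N\sin(1/(8D))\ge W$ from all projected sectors but one.

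**Step (3): Each summand serves at most one sector.** Take $\psi$ from (F3). The functions $e_k=\sqrt2\cos(2\pi k\cdot x)$, $k\in\bigcup_i\Sigma_i$, are orthonormal on $\mathcal K$. Define
$$\Phi_i(u)=\big(\langle\psi u,e_k\rangle\big)_{k\in\Sigma_i}\in\mathbb R^q.$$

Let $g=\phi(\theta\cdot x)$ with $|\theta|=1$, and set $\phi=0$ outside $\theta\cdot\mathcal K$. Then $|\hat\phi|\le\sqrt d\,\sup_{\mathcal K}|g|$, and
$$\int\psi(x)g(x)e^{-2\pi\mathrm ik\cdot x}\,dx=\int_{\mathbb R}\hat\phi(\lambda)\,\hat\psi(k-\lambda\theta)\,d\lambda.$$
This identity holds for Schwartz $\phi$, and both sides are continuous in $\phi\in L^1$. If $\operatorname{dist}(k,\mathbb R\theta)\ge W$, then $|k-\lambda\theta|\ge\max\{W,|\lambda-k\cdot\theta|\}$. The decay of $\hat\psi$ then gives
$$|\langle\psi g,e_k\rangle|\lesssim e^{-W^\alpha}\sup_{\mathcal K}|g|.$$

Fix a family. Let $I_i$ be the set of $j$ for which the direction line of $g_j$ comes closer than $W$ to $\Sigma_i$. These sets are disjoint by Step (2). Put
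$$\mathcal C_i=\Big\{\Phi_i(h)+\sum_{j\in I_i}y_j\Phi_i(g_j):\ y_j\in\{0,1\}\Big\}.$$
Every member $T$ of the family satisfies
$$\Big(\sum_i\operatorname{dist}(\Phi_i(T),\mathcal C_i)^2\Big)^{1/2}\lesssim MN^{s+d/2}\exp(M^\kappa-W^\alpha)=o(1).\tag{3}$$
The last step uses (2) and $\alpha(1-\gamma)>d\kappa$. The estimate is uniform over the families.

By Lemma 5 and (2), the number of pairs $(i,l)$ for which $\mathcal C_i$ resolves $\rho_l$ is at most
$$\frac{10M\log(L+1)}q\le\frac{DL}2.\tag{4}$$

**Step (4): A random target.** Independently for each $i$, let $r_i$ equal $\rho_l$ with probability $1/(DL\rho_l^2)$ for $1\le l\le L$, and let it be zero otherwise. Each of these $L$ probabilities is at most $1/L$, so the distribution is well defined. Choose independent uniform vectors $\xi_i\in\{\pm q^{-1/2}\}^{\Sigma_i}$, and put
$$F=\sum_{i=1}^Dr_i\sum_{k\in\Sigma_i}\xi_{i,k}e_k.$$

For a fixed family, the variables
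$$X_i=\min\{\operatorname{dist}(r_i\xi_i,\mathcal C_i),\ r_i/4\}^2$$
are independent and lie in $[0,D^{-1/2}]$. Each unresolved pair $(i,l)$ contributes at least
$$\frac1{DL\rho_l^2}\cdot\frac12\cdot\frac{\rho_l^2}{16}=\frac1{32DL}$$
to $\mathbb E\sum_iX_i$. By (4), this expectation is at least $1/64$. The multiplicative Chernoff bound gives
$$\Pr\Big[\sum_iX_i\le\frac1{128}\Big]\le e^{-\sqrt D/512}.$$
Since $Me^{-\sqrt D/512}\to0$, with probability $1-o(1)$ we have $\sum_iX_i>1/128$ for all families simultaneously.

Next, $\sum_ir_i^2$ has mean 1 and variance at most 1. The fourth moment inequality for random signs gives
$$\mathbb E F(x)^4\le12\,\mathbb E\Big(\sum_ir_i^2\Big)^2\le24.$$
By Markov's inequality, $\|F\|_4\le3$ with probability greater than $1/2$.

Fix an outcome with both properties. Bessel's inequality and (3) show that every member $T$ of every family satisfies
$$\|\psi T-F\|_2\ge\Big(\sum_i|\Phi_i(T)-r_i\xi_i|^2\Big)^{1/2}\ge\frac1{\sqrt{128}}-o(1)>\frac1{12}.\tag{5}$$

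**Step (5): Making the target bounded.** Let $F_0=F\cdot\mathbf 1_{\{|F|\le1/\delta\}}$. Then $\|F-F_0\|_2\le\delta\|F\|_4^2\le9\delta$.

Let $F^*$ be the convolution of $F_0$ with the kernel in (F2). It is a test polynomial. The kernel reproduces $F$, so $\|F^*-F\|_2\le3^{d+2}\delta$.

By Step (1), some $T$ in the union satisfies $\|T-F^*\|_2\le\delta$. For this $T$,
$$\|\psi T-F\|_2\le\|T-F^*\|_2+\|F^*-F\|_2+\|1-\psi\|_4\|F\|_4\le(4+3^{d+2})\delta<\frac1{12}.$$
This contradicts (5). ∎

### B.3 Proof of Theorem 3

Suppose $n=n_2(\varepsilon,s)$ is finite, and put $M=n|\mathcal V|$. Fix a length $n'\le n$. The argument of $\sigma$ in (1) is affine in $x$, so each of the $n'|\mathcal V|$ position–token pairs contributes a fixed ridge function. By Assumption 2, it is bounded by $A\exp(M^\kappa)$.

Every output at length $n'$ is the constant $\mathcal P_y^{(n'+1)}$ plus a subset sum of these functions. After padding with zero functions, we obtain $n\le M$ families as in Proposition 4. Hence $n|\mathcal V|\ge c\,\Psi_s(\varepsilon)$. ∎

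## Appendix C. Proofs for Section 4

The lower bounds in Theorems 7 and 8 follow from Theorem 3. It remains to prove the upper bounds. A *ternary sum* is a linear combination with coefficients in $\{0,\pm1\}$.

### C.1 Proof of Lemma 9

Write $\beta=2^b$, and index the $t$ summands by $\omega\in\{\pm1\}^{4b}$. At least $t/2$ subsets of $\{1,\dots,4b\}$ have at least $2b$ elements. List $t/2$ of them as $S_0,\dots,S_{t/2-1}$, in non-increasing order of size. Define
$$\chi_e(\omega)=\prod_{i\in S_e}\omega_i,\qquad a_\omega=\frac1t\sum_{e<t/2}\beta^{-e}\chi_e(\omega).$$
Clearly $|a_\omega|\le1$.

If $|u|\le\tau$, take $y=0$. Otherwise, by symmetry, assume $\beta^{-e-1}<u\le\beta^{-e}$ for some $0\le e<t/2$. Let $m=\lfloor u\beta^{e+2}\rfloor\le\beta^2$. Using $2b$ coordinates in $S_e$, choose a set $E\subset\{\pm1\}^{4b}$ of density $m/\beta^2$ that depends only on those coordinates.

Put $y_\omega=\chi_e(\omega)\mathbf 1_E(\omega)$. With expectation over uniform $\omega$,
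$$\sum_\omega y_\omega a_\omega=\sum_{e'}\beta^{-e'}\,\mathbb E[y\chi_{e'}].$$
The terms fall into three groups.

- If $e'<e$, then $S_{e'}$ contains a coordinate outside $S_e$. Since $y$ does not depend on that coordinate, the term vanishes.
- The term $e'=e$ equals $m\beta^{-e-2}$. It differs from $u$ by at most $\beta^{-e-2}\le u/\beta$.
- If $e'>e$, then $|\mathbb E[y\chi_{e'}]|\le m/\beta^2$. These terms total at most $u/(\beta-1)$ in absolute value.

The error is therefore at most $3u/\beta$. ∎

### C.2 Two Auxiliary Lemmas

**Lemma 11.** *Take $r\ge1$ copies of the list $a_1,\dots,a_t$ from Lemma 9, and put $\eta=(3/\beta)^r$. For $|u|\le1/2$ there is a random ternary sum $\hat u$ of these $rt$ numbers with*
$$\mathbb E\hat u=u,\qquad|\hat u-u|\le4(\eta|u|+\tau).$$

*Proof.* Applying Lemma 9 to successive residuals approximates each $v\in[-1,1]$ within $\max\{\eta|v|,\tau\}$.

Put $\Delta=\eta|u|+\tau$. Since $\eta\le1/4$ and $\tau\le1/16$, the numbers $u\pm2\Delta$ lie in $[-1,1]$. Each is approximated within $\eta(|u|+2\Delta)+\tau\le2\Delta$. So both $[u-4\Delta,u]$ and $[u,u+4\Delta]$ contain a ternary sum. Choose between these two sums with probabilities that give mean $u$. ∎

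**Lemma 12.** *Let $p\in\{2,\infty\}$ and $I\subset(0,\infty)$. Suppose that for all integers $\Lambda\ge1$ and $J\ge2$ there is a list $\mathcal D_{\Lambda,J}$ of vectors in $\mathbb R^{d+1}$ with the following properties.*

1. *Its length is at least $2^J$ and at most $O_\Lambda(2^{Jd}J/\log J)$. Its vectors have norm at most $2^{c_dJ}$, where $c_d$ depends only on $d$.*
2. *For each $s\in I$ there are $\Lambda$ and $c_s>0$ such that, for large $J$, every $f\in c_s\mathcal H^s$ is within $O(2^{-Js})$ in $L^p(\mathcal K)$ of a ternary sum of the neurons $\sigma(w\cdot\tilde x)$, $w\in\mathcal D_{\Lambda,J}$.*

*Then one admissible encoding gives $n_p(\varepsilon,s)=O(\Psi_s(\varepsilon))$ for all $s\in I$.*

*Proof.* For each pair of positive integers $(\Lambda,R)$, concatenate $\mathcal D_{\Lambda,2},\mathcal D_{\Lambda,3},\dots$, repeating every entry $R$ times. Add one more sequence that is dense in $\mathbb R^{d+1}$ and whose $i$-th term has norm at most $i$.

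Enumerate these countably many sequences. Merge them into $w_1,w_2,\dots$ by placing the $i$-th term of the $\nu$-th sequence at index $2^{\nu-1}(2i-1)$. For $J\ge3$, entries of $\mathcal D_{\Lambda,J}$ occur at indices at least $2^{J-1}$. Hence $w_i$ grows at most polynomially.

Define an admissible encoding by $\mathcal P_y=0$ and
$$\mathcal P_x^{(4i-3)}=\mathcal P_x^{(4i-2)}=0,\qquad\mathcal P_x^{(4i-1)}=\mathcal P_x^{(4i)}=(C^\top B)^{-1}w_i.$$
Use contexts of length $4m$, so that the query has zero encoding. Give positions $4i-3$ and $4i-2$ opposite labels. The labels at positions $4i-1$ and $4i$ can be chosen to sum to $2y_i$ for any $y_i\in\{0,\pm1\}$. Then (1) becomes
$$\mathrm T(x)=2U\sum_{i\le m}y_i\,\sigma(w_i\cdot\tilde x).$$

Given $s$, take $\Lambda$ from property 2 and an integer $R\ge1/(2|U|c_s)$. For $f\in\mathcal H^s$, approximate $f/(2UR)$ using $\mathcal D_{\Lambda,J}$. Use each coefficient on all $R$ copies, and set all other $y_i$ to zero.

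The error is $O(2^{-Js})$. Merging stretches each fixed sequence by a constant factor, so the length is $O(2^{Jd}J/\log J)$. Taking $2^J$ to be a sufficiently large constant multiple of $\varepsilon^{-1/s}$, rounded up to a power of 2, finishes the proof. ∎

**Common parameters.** Given $\Lambda$ and $J$, let $\beta\ge16$ be the least power of 2 with $\tau\le2^{-\Lambda J}$. For fixed $\Lambda$, this gives $t\asymp J/\log J$. At level $0\le j\le J$ we apply Lemma 11 with
$$r_j=3+J-j,\qquad\eta_j=(3/\beta)^{r_j}.$$
For fixed $s,\Lambda$ and large $J$, we have $3/\beta\le2^{-s-1}$ and $(3/\beta)^3\le J^{-1/2}$. Consequently
$$\sum_{j\le J}\eta_j^2\,2^{-2js}\lesssim J^{-1}2^{-2Js}.\tag{6}$$

### C.3 Proof of Theorem 7

**Step (1): The list.** Let $\mathcal B_j$ consist of $1$, $\cos(k\cdot x)$ and $\sin(k\cdot x)$ for $0<|k|_\infty\le2^j$, with one $k$ from each pair $\pm k$. Each $b\in\mathcal B_j$ equals $\sin\ell(x)$ for an affine function $\ell$. For $|a|\le1$,
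$$a\,b(x)=\cos(\ell(x)-\varphi)-\cos(\ell(x)+\varphi),\qquad\varphi=\arcsin(a/2).$$
For every $j\le J$, $b\in\mathcal B_j$ and $i\le t$, put $r_j$ copies of the two weight vectors representing $a_ib$ into $\mathcal D_{\Lambda,J}$. Its length is $2t\sum_j|\mathcal B_j|r_j\asymp2^{Jd}t$, and its vectors have norm $O_d(2^J)$. So property 1 of Lemma 12 holds.

**Step (2): Rounding.** Fix $s$ and $\Lambda\ge s+d$. Choose $c_s$ so small that (F1) gives $\|f_j\|_\infty\le2^{-js}/4$ for $f\in c_s\mathcal H^s$. Write $f_j=\sum_{b\in\mathcal B_j}u_{j,b}\,b$. Parseval's identity gives $\sum_bu_{j,b}^2\le2^{-2js}/8$, so $|u_{j,b}|\le1/2$.

Round these coefficients independently by Lemma 11. The function $\sum_{j\le J}\sum_b\hat u_{j,b}\,b$ is a ternary sum of the listed neurons. Its rounding error is
$$\mathcal E=\sum_{j\le J}\sum_{b\in\mathcal B_j}(\hat u_{j,b}-u_{j,b})\,b.$$

**Step (3): Uniform error.** At any point $x$, the terms of $\mathcal E(x)$ are independent and centered. By (6), the squares of their deterministic bounds sum to at most a constant times
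$$\sum_{j\le J}\big(\eta_j^22^{-2js}+\tau^22^{jd}\big)\lesssim J^{-1}2^{-2Js}.$$
Hoeffding's inequality gives $\Pr[|\mathcal E(x)|>\lambda2^{-Js}]\le2e^{-c\lambda^2J}$ for a constant $c>0$.

By Bernstein's inequality, $\|\mathcal E\|_\infty$ is at most twice the maximum of $|\mathcal E|$ on a fixed grid of $O(2^{Jd})$ points of the torus. For a large constant $\lambda$, a union bound yields an outcome with $\|\mathcal E\|_\infty\le2\lambda2^{-Js}$.

The tail $\sum_{j>J}f_j$ is also $O(2^{-Js})$. Thus property 2 holds with $p=\infty$ and $I=(0,\infty)$, and Lemma 12 applies. ∎

### C.4 Proof of Theorem 8

We use one more classical fact, the Plancherel–Pólya inequality. If the frequencies $\omega_k\in\mathbb R^d$ are $\frac12$-separated, then
$$\Big\|\sum_kb_ke^{\mathrm i\omega_k\cdot x}\Big\|_{L^2(\mathcal K)}\lesssim\Big(\sum_k|b_k|^2\Big)^{1/2}.\tag{7}$$

**Step (1): Moving the frequencies onto few lines.** Partition $\mathbb Z^d$ into $\Gamma_0=\{|k|_\infty\le1\}$ and $\Gamma_j=\{2^{j-1}<|k|_\infty\le2^j\}$ for $j\ge1$.

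For $0\ne k\in\Gamma_j$, let $\iota(k)$ be the first index of a coordinate of largest modulus, and put $m_k=k_{\iota(k)}$. Obtain $\theta_k$ by rounding each coordinate of $k/m_k$ to a nearest multiple of $1/(4\Lambda2^j)$. For $k=0$, put $\iota(0)=1$, $m_0=0$ and $\theta_0=(1,0,\dots,0)$.

Then $|\theta_k|_\infty=(\theta_k)_{\iota(k)}=1$. The vectors $\lambda_k=m_k\theta_k$ satisfy $|\lambda_k-k|_\infty\le1/(8\Lambda)$, so they are $\frac12$-separated. The set $\Theta_j=\{\theta_k:k\in\Gamma_j\}$ has $O_\Lambda(2^{j(d-1)})$ elements.

**Step (2): The list.** Put $\mu=d-1/\Lambda$ and $G_j=2^{j+2}\lceil2^{\mu(J-j)}\rceil$. Let $H_{j,\nu}$, $0\le\nu<G_j$, be the $2\pi$-periodic piecewise linear hat functions with nodes $2\pi\nu/G_j$.

On $\mathcal K$ we have $|\theta\cdot x|\le d$ for $\theta\in\Theta_j$. By positive homogeneity, each function
$$2^{J+2}a_iH_{j,\nu}(\theta\cdot x)$$
is therefore a signed sum of $O_d(1)$ ReLU neurons, with weights of norm $2^{O_d(J)}$. Put $r_j$ copies of these weights into $\mathcal D_{\Lambda,J}$, for all $j\le J$, $\theta\in\Theta_j$, $\nu<G_j$ and $i\le t$.

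The length is at least $2^J$, and at most a constant times
$$t\sum_{j\le J}|\Theta_j|G_jr_j\lesssim t\,2^{Jd}\sum_{j\le J}2^{-(J-j)/\Lambda}(3+J-j)\lesssim t\,2^{Jd}.$$
The constants may depend on $\Lambda$. So property 1 of Lemma 12 holds.

**Step (3): Expanding the target.** Fix $s<2d$. Let $\mathbb B$ be the periodic Besov space $B^s_{2,\infty}$, with norm
$$\|h\|_{\mathbb B}=\sup_j2^{js}\Big(\sum_{k\in\Gamma_j}|\hat h(k)|^2\Big)^{1/2}.$$
The extensions in (F1) are bounded in $\mathbb B$. Multiplication by a smooth periodic function is a bounded operator on $\mathbb B$ [17]. Choose smooth periodic functions $\zeta_1,\dots,\zeta_d$ equal to $x_1,\dots,x_d$ on $\mathcal K$, and let $b_s$ bound their multiplier norms.

For a multi-index $\alpha$, let $M_\alpha$ be the Fourier multiplier with symbol $(\lambda_k-k)^\alpha$. Define
$$S=\sum_{\alpha\in\mathbb N_0^d}\frac{\mathrm i^{|\alpha|}}{\alpha!}\,\zeta^\alpha M_\alpha.$$
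This series converges in operator norm on both $L^2$ and $\mathbb B$. On $\mathbb B$ we have $\|S-\mathrm{Id}\|\le e^{db_s/\Lambda}-1$. On $\mathcal K$ we have $Se^{\mathrm ik\cdot x}=e^{\mathrm i\lambda_k\cdot x}$.

Choose $\Lambda\ge s+d+1$ so large that $\|S-\mathrm{Id}\|\le1/2$ and $2\mu>s$. For sufficiently small $c_s$ and $f\in c_s\mathcal H^s$, the Fourier coefficients $\gamma_k$ of $S^{-1}f$ satisfy
$$f=\sum_k\gamma_ke^{\mathrm i\lambda_k\cdot x}\ \text{ in }L^2(\mathcal K),\qquad\sum_{k\in\Gamma_j}|\gamma_k|^2\le2^{-2js}.$$
By (7), the levels $j>J$ contribute $O(2^{-Js})$. Level $j$ equals $\sum_{\theta\in\Theta_j}g_{j,\theta}(\theta\cdot x)$, where
$$g_{j,\theta}(z)=\sum_{k\in\Gamma_j,\ \theta_k=\theta}\gamma_ke^{\mathrm im_kz}.$$
The integers $m_k$ in each such sum are distinct, because the $\lambda_k$ are distinct.

**Step (4): Interpolation.** Replace each $g_{j,\theta}$ by its piecewise linear interpolant at the $G=G_j$ nodes. With $\operatorname{sinc}z=\sin z/z$, the interpolant of $e^{\mathrm imz}$ is
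$$\sum_{h\in\mathbb Z}\operatorname{sinc}^2(\pi m/G+\pi h)\,e^{\mathrm i(m+hG)z}.$$
Since $|m_k|\le2^j\le G/4$, the interpolation error at level $j$ has the form
$$\sum_{h\in\mathbb Z}\sum_{k\in\Gamma_j}\gamma_kb_{k,h}\,e^{\mathrm i(m_k+hG)\theta_k\cdot x},\qquad|b_{k,h}|\lesssim\frac{(2^j/G)^2}{1+h^2}.$$

Fix $h$ and the value of $\iota(k)$. The frequencies $(m_k+hG)\theta_k$ are then $\frac12$-separated. If $m_k\ne m_{k'}$, their $\iota(k)$-th coordinates are different integers. If $m_k=m_{k'}$, their distance is at least $|\lambda_k-\lambda_{k'}|$, because $|m_k+hG|\ge|m_k|$.

Apply (7), and sum over $h$ and the $d$ values of $\iota(k)$. The error at level $j$ is at most a constant times
$$2^{-js}2^{-2\mu(J-j)}=2^{-Js}2^{-(2\mu-s)(J-j)}.$$
These errors sum to $O(2^{-Js})$. Taking real parts does not increase the error.

**Step (5): Rounding.** The real interpolant has coefficients $u_{j,\theta,\nu}=\operatorname{Re}g_{j,\theta}(2\pi\nu/G_j)$. Cauchy–Schwarz and the discrete Parseval identity give
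$$|u_{j,\theta,\nu}|\le2^{J+1},\qquad\frac1{G_j}\sum_{\theta,\nu}u_{j,\theta,\nu}^2\le2^{-2js}.$$
Round the numbers $2^{-J-2}u_{j,\theta,\nu}$ independently by Lemma 11, and multiply back by $2^{J+2}$. The resulting function is a ternary sum of the listed neurons.

Integrating first in a coordinate where $\theta$ equals 1 gives $\|H_{j,\nu}(\theta\cdot x)\|_{L^2(\mathcal K)}^2\le2\pi/G_j$. The rounding errors are independent and centered. Their expected total squared $L^2$ norm is therefore at most a constant times
$$\sum_{j\le J}\big(\eta_j^22^{-2js}+2^{2J}\tau^2|\Theta_j|\big)\lesssim2^{-2Js},$$
by (6) and $\Lambda\ge s+d+1$. Some outcome attains this bound.

Thus property 2 of Lemma 12 holds with $p=2$ and $I=(0,2d)$, and the theorem follows. ∎
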